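# Wasserstein Distributionally Robust Nash Equilibrium Seeking with Lagrangian Penalties: The Exact Threshold and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games in which each agent guards against shifts of its own data distribution through a Wasserstein penalty. For large penalties, Wang et al. (2025) proved a time-averaged squared error of order $T^{-1/2}+\epsilon$, where $\epsilon$ is the accuracy of an inner maximization. We determine exactly which penalties guarantee strong monotonicity. For all of them, we give an algorithm whose last iterate has mean-square error $O(\log^2(2\min\{K,T\})/T)$. Here $K$ is the largest sample size and $T$ is the expected number of gradient evaluations, inner maximization included. No randomized first-order method has a better rate, even by a logarithm. Strictly beyond the threshold, approximating an equilibrium requires exponentially many evaluations.

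**Keywords:** Distributionally robust games, Wasserstein penalties, Variational inequalities, Multilevel Monte Carlo, Oracle complexity

## 1. Introduction

### 1.1 Motivation

Agents in energy markets and other networked systems often base their decisions on small private data sets. A decision tuned to such data may perform poorly once the distribution changes. Wasserstein distributionally robust optimization addresses this by letting an adversary move the samples. In the Lagrangian form of Sinha et al. (2018), the adversary pays a fixed price per unit of transport. When several self-interested agents act in this way, each faces its own adversary, and the adversaries react to everyone's decisions. This raises two questions: how risk-averse can the agents be before the game loses monotonicity, and how much does it cost to compute a distributionally robust Nash equilibrium (DRNE)?

The closest work is Wang et al. (2025), which introduced the penalized game studied here. Suppose that the game with frozen uncertainty is $\mu$-strongly monotone. Their main result (Theorem 13, with Proposition 12) states that a projected stochastic gradient method satisfies

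$$
\frac1T\sum_{t=1}^T\mathbb E\|x_t-x^*\|^2=O\Big(\frac1{\sqrt T}+\epsilon\Big)
\quad\text{if}\quad
\mu>\sqrt N\max_i\frac{a_ib_i}{2\lambda_i}. \tag{1}
$$

Here $N$ is the number of agents, $\lambda_i$ are the penalties, and $a_i,b_i$ are Lipschitz constants recalled below. The term $\epsilon$ is the total error of the inner maximizers, whose cost is not counted.

For hard Wasserstein constraints, Pantazis et al. (2023, revised version) give monotonicity conditions and an inexact projected method, which converges linearly when its oracle is exact. Pantazis et al. (2024) treat quadratic-bilinear games, and Alizadeh et al. (2025) analyze a descent-ascent method. Velasevic et al. (2026) give a sufficient monotonicity certificate for strategically robust control.

For strongly monotone stochastic variational inequalities with unbiased oracles, the rate $1/T$ is well known (Kotsalis et al., 2022). In our setting, the inner maximization makes the natural oracle biased. Multilevel Monte Carlo (Giles, 2008; Blanchet and Glynn, 2015) reduces such bias. Asi et al. (2021) use it to estimate a strongly convex minimizer at a squared logarithmic overhead, and Hu et al. (2023) apply it to bilevel problems. These works do not identify the exact range of penalties or the optimal cost for the penalized game.

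### 1.2 Main contributions

We improve both the hypothesis and the conclusion of (1), and show that both improvements are sharp.

1. **Exact threshold for the penalties.** We give an explicit number $\theta$ such that the best guaranteed monotonicity modulus is exactly $\mu-\theta$ (Propositions 6 and 7). The condition in (1) implies $\mu>\theta$. If $\mu<\theta$, every algorithm needs exponentially many queries in the worst case (Theorem 13).

2. **Last-iterate convergence without an error floor.** For $\mu>\theta$, Algorithm 1 uses at most five gradient evaluations per agent and iteration on average. Its error is $O(\log^2(2\min\{K,T\})/T)$ (Theorem 10), which is $O(1/T)$ for fixed data. A direct use of the estimator of Asi et al. (2021) would give $\log^2T/T$. We combine their estimator with a table of stored adversarial samples.

3. **A matching lower bound.** This rate is optimal jointly in $K$ and $T$, even for centralized randomized algorithms that know all the data and receive exact gradients (Theorem 12). The proof builds one concave function whose inner maximizers are hard to locate at many scales at once.

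## 2. Problem Formulation

Agent $i\in\{1,\dots,N\}$, with $N\ge2$, chooses $x_i\in X_i\subset\mathbb R^n$. Its cost is $f_i(x,\xi_i)$, where $x=(x_i,x_{-i})\in X=\prod_jX_j$ and $\xi_i\in\Xi_i\subset\mathbb R^m$. It holds $K_i$ samples in $\Xi_i$, with empirical distribution $\hat{\mathbb P}_i$. We also allow $\hat{\mathbb P}_i$ to be any distribution on $\Xi_i$ that the agent can sample, and then set $K_i=\infty$. Norms are Euclidean unless marked otherwise.

With squared Euclidean transport cost and penalty $\lambda_i>0$, the robust cost of agent $i$ is

$$
H_i(x)=\sup_{\mathbb Q}\Big\{\mathbb E_{\mathbb Q}f_i(x,\xi_i)-\lambda_iW_2^2(\mathbb Q,\hat{\mathbb P}_i)\Big\}
=\mathbb E_{z\sim\hat{\mathbb P}_i}\max_{\xi_i\in\Xi_i}\Big\{f_i(x,\xi_i)-\lambda_i\|\xi_i-z\|^2\Big\}. \tag{2}
$$

The second equality is Proposition 1 of Sinha et al. (2018). We use only the last expression.

**Definition 1.** A point $x\in X$ is an $\varepsilon$-DRNE if $H_i(x)\le H_i(y_i,x_{-i})+\varepsilon$ for all $i$ and all $y_i\in X_i$. It is a DRNE if this holds with $\varepsilon=0$. □

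A *query* returns the value and gradient of one $f_i$ at one point of $X\times\Xi_i$. Algorithms may be adaptive and randomized. They know the sets, the samples and the constants introduced below, and they learn about the costs through queries.

## 3. Distributionally Robust Nash Equilibrium Seeking

### 3.1 The Variational Inequality and Its Exact Monotonicity Threshold

Let $G(x,\xi)=\operatorname{col}(\nabla_{x_i}f_i(x,\xi_i))_{i=1}^N$. The following assumptions hold throughout.

**Assumption 2.** The sets $X_i$ and $\Xi_i$ are nonempty, compact and convex. Each $f_i$ is continuously differentiable near $X\times\Xi_i$ and concave in $\xi_i$. On $X\times\Xi_i$, we have $\|\nabla_{x_i}f_i\|\le U_i$ and $\|\nabla_{\xi_i}f_i\|\le V_i$, where $U_i,V_i>0$. □

**Assumption 3.** There are constants $\mu>0$, $a_i\ge0$ and $b_i\ge c_i\ge0$ such that, for all feasible arguments:

- a) $\|\nabla_{x_i}f_i(x,\xi_i)-\nabla_{x_i}f_i(x,\zeta_i)\|\le a_i\|\xi_i-\zeta_i\|$.
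- b) $\|\nabla_{\xi_i}f_i(x,\xi_i)-\nabla_{\xi_i}f_i(y,\xi_i)\|\le b_i\|x-y\|$. If $x_i=y_i$, this holds with $c_i$ in place of $b_i$.
- c) $\langle G(x,\xi)-G(y,\xi),x-y\rangle\ge\mu\|x-y\|^2$. □

**Remark 4.** This is the setting of (1), with its implicit regularity conditions written out. In the notation of Wang et al. (2025), $a_i=L_{x_i}$ and $b_i=L_{\xi_i}$, and their proof also takes $X$ bounded. One may always choose $c_i=b_i$.

For finite data, boundedness of $\Xi_i$ is no restriction. By concavity, the maximizer in (2) lies within $\|\nabla_{\xi_i}f_i(x,z)\|/\lambda_i$ of $z$. A closed convex $\Xi_i$ can thus be intersected with a large ball, after which $U_i$ and $V_i$ exist by continuity. We do not assume that $\nabla_{\xi_i}f_i$ is Lipschitz in $\xi_i$, or that $G$ is Lipschitz in $x$. □

Fix $N$, $\mu$ and $(\lambda_i,a_i,b_i,c_i,U_i,V_i)_{i=1}^N$. Let $\mathcal G$ be the class of all games with these constants, in all dimensions and with any data. The letter $C$, which may change between occurrences, and the asymptotic notation involve only these constants.

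The lower bounds use the following *rescaling*. Replace $f_i$ by $\rho^2f_i(x/\rho,\xi_i/\rho)$, and multiply the sets and samples by $\rho>0$. This preserves Assumption 3. It multiplies gradient bounds and equilibria by $\rho$, and robust costs by $\rho^2$.

The objective maximized in (2) is $2\lambda_i$-strongly concave. Denote its maximizer by $M_i(x,z)$, and define $F=\operatorname{col}(F_i)$ by

$$F_i(x)=\mathbb E_{z\sim\hat{\mathbb P}_i}\nabla_{x_i}f_i(x,M_i(x,z)).$$

The next lemma is known (Sinha et al., 2018; Wang et al., 2025). We include the proof because we reuse one of its steps.

**Lemma 5.** The map $M_i(\cdot,z)$ is $b_i/(2\lambda_i)$-Lipschitz, and $F_i=\nabla_{x_i}H_i$. A DRNE exists. A point $x^*\in X$ is a DRNE if and only if $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in X$. □

*Proof:* For $x,y\in X$, put

$$\xi_i=M_i(x,z),\quad \zeta_i=M_i(y,z),\quad \delta_i=\|\xi_i-\zeta_i\|,\quad \psi_i=f_i(\cdot,\xi_i)-f_i(\cdot,\zeta_i).$$

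Integrating Assumption 3b) along the segment from $\zeta_i$ to $\xi_i$ shows that $\psi_i$ is $b_i\delta_i$-Lipschitz on $X$, and $c_i\delta_i$-Lipschitz in $x_{-i}$.

By strong concavity, each of the two maximizers beats the other by at least $\lambda_i\delta_i^2$ in its own problem. Adding these two inequalities cancels the penalties and gives

$$2\lambda_i\delta_i^2\le\psi_i(x)-\psi_i(y). \tag{3}$$

The Lipschitz bound on $M_i$ follows. Danskin's theorem and bounded convergence give $F_i=\nabla_{x_i}H_i$.

By Assumption 3c), $f_i$ and hence $H_i$ are convex in $x_i$. The variational inequality is therefore equivalent to the agents' optimality conditions. It has a solution because $F$ is continuous and $X$ is compact and convex (Facchinei and Pang, 2003, Corollary 2.2.5). ∎

We now define the threshold. Let

$$S_i=\{(\alpha,\beta):0\le\alpha\le a_i,\ 0\le\beta\le c_i,\ \alpha^2+\beta^2\le b_i^2\},$$

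$$
\omega_i(r)=\max_{(\alpha,\beta)\in S_i}\frac{\alpha r\,(\beta\sqrt{1-r^2}-\alpha r)}{2\lambda_i}\quad(0\le r\le1),
\qquad
\theta=\max_{s\in\mathbb R_+^N,\ \|s\|=1}\ \sum_{i=1}^N\omega_i(s_i). \tag{4}
$$

Since $0\le\omega_i(r)\le a_ic_ir/(2\lambda_i)$, the Cauchy–Schwarz inequality gives

$$0\le\theta\le\Big(\sum_i\frac{a_i^2c_i^2}{4\lambda_i^2}\Big)^{1/2}\le\sqrt N\max_i\frac{a_ib_i}{2\lambda_i}.$$

Hence the condition in (1) implies $\mu>\theta$.

**Proposition 6.** For all $x,y\in X$,
$$\langle F(x)-F(y),x-y\rangle\ge(\mu-\theta)\|x-y\|^2.$$
In particular, the DRNE is unique if $\mu>\theta$. □

*Proof:* Fix one sample for each agent and use the notation of the previous proof. Let $v=x-y\ne0$, $s_i=\|v_i\|/\|v\|$ and $x^\tau=y+\tau v$. For $0<\tau<1$, Assumption 3c) gives

$$\langle G(x,\xi)-G(x^\tau,\xi),v\rangle\ge(1-\tau)\mu\|v\|^2,\qquad
\langle G(x^\tau,\zeta)-G(y,\zeta),v\rangle\ge\tau\mu\|v\|^2.$$

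Adding these and integrating over $\tau$ yields

$$
\langle G(x,\xi)-G(y,\zeta),v\rangle\ge\mu\|v\|^2+\sum_iR_i,\qquad
R_i=\int_0^1\langle\nabla_{x_i}\psi_i(x^\tau),v_i\rangle\,d\tau. \tag{5}
$$

We claim that $R_i\ge-\omega_i(s_i)\|v\|^2$. We may assume $R_i<0$, so that $\delta_i>0$ and $v_i\ne0$. Let $u$ and $u'$ be the unit vectors along $(v_i,0)$ and $(0,v_{-i})$, with $u'=0$ if $v_{-i}=0$. Set

$$\alpha=-\frac1{\delta_i}\int_0^1\langle\nabla\psi_i(x^\tau),u\rangle\,d\tau>0,\qquad
\beta=\frac1{\delta_i}\Big|\int_0^1\langle\nabla\psi_i(x^\tau),u'\rangle\,d\tau\Big|.$$

Assumption 3a) gives $\alpha\le a_i$. Since $X$ is a product of convex sets, all small moves from $x^\tau$ in the span of $u$ and $u'$ stay in $X$. The two Lipschitz bounds on $\psi_i$ therefore give $\beta\le c_i$ and $\alpha^2+\beta^2\le b_i^2$. Thus $(\alpha,\beta)\in S_i$.

By (3),

$$2\lambda_i\delta_i^2\le\int_0^1\langle\nabla\psi_i(x^\tau),v\rangle\,d\tau\le\delta_i\|v\|\Big(\beta\sqrt{1-s_i^2}-\alpha s_i\Big).$$

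Substituting the resulting bound on $\delta_i$ into $R_i=-\alpha\delta_is_i\|v\|$ proves the claim. Since $\|s\|=1$, we obtain $\sum_iR_i\ge-\theta\|v\|^2$. Averaging (5) over the samples finishes the proof. ∎

The loss $\theta$ is attained by a quadratic game.

**Proposition 7.** Let $\theta>0$. There are a number $\sigma>0$ and a unit vector $s\ge0$, with at least two positive entries, such that the following holds for every $n$. Some game with $X_i=s_i[0,1]^n$, $m=n$ and $K_i=1$ satisfies Assumptions 2 and 3, with $\theta$ in place of $\mu$ and with gradient bounds $O(\sqrt n)$, and has

$$F_i(x)=\sigma\Big(x_i-s_i\sum_js_jx_j\Big). \tag{6}$$

□

*Proof:* Let $s$ and $(\alpha_i,\beta_i)$ attain the maxima in (4). Since $\omega_i(0)=\omega_i(1)=0$, the vector $s$ has at least two positive entries. Define $N\times N$ matrices $W$ and $E$ by

$$W_{ii}=\alpha_i,\qquad W_{ij}=-\frac{\beta_is_j}{\sqrt{1-s_i^2}}\quad(j\ne i),\qquad E_{ij}=\frac{\alpha_iW_{ij}}{2\lambda_i}.$$

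We have $\sum_{j\ne i}W_{ij}^2=\beta_i^2$. Hence $v_i(Ev)_i\ge-\omega_i(|v_i|)$ for every unit vector $v\in\mathbb R^N$, with equality for $v=s$. So the smallest eigenvalue of $\bar E=(E+E^\top)/2$ is $-\theta$, with eigenvector $s$.

Put $\sigma=\theta+\|\bar E\|$ and $Q=\sigma(I-ss^\top)-E$. The symmetric part of $Q$ has eigenvalue $\theta$ on $s$, and eigenvalues at least $\theta$ on $s^\perp$. Define

$$f_i(x,\xi_i)=\frac{Q_{ii}}2\|x_i\|^2+\sum_{j\ne i}Q_{ij}\langle x_i,x_j\rangle+\Big\langle\xi_i,\sum_jW_{ij}x_j\Big\rangle.$$

Let the only sample be $0$, and let $\Xi_i$ be the ball of radius $b_i\sqrt n/(2\lambda_i)$ around it. Assumptions 3a) and 3b) hold because $(\alpha_i,\beta_i)\in S_i$, and 3c) holds with modulus $\theta$. Finally, $M_i(x,0)=\sum_jW_{ij}x_j/(2\lambda_i)$. This gives $F_i(x)=\sum_j(Q+E)_{ij}x_j$, which is (6). ∎

Adding $\frac{\mu-\theta}2\|x_i\|^2$ to each cost and rescaling produces a game in $\mathcal G$. For this game, Proposition 6 is an equality whenever $x-y=\operatorname{col}(s_iu)$ for some $u\in\mathbb R^n$. If $\mu=\theta$, the game has a continuum of equilibria. When $\theta=0$, equality is attained by $f_i=\frac\mu2\|x_i\|^2$.

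### 3.2 Last-Iterate Convergence Guarantees

In this subsection $\nu=\mu-\theta>0$, $x^*$ is the DRNE, and $D_t=\mathbb E\|x_t-x^*\|^2$. We also write $r_i=V_i/\lambda_i$ and $\kappa_i=a_ib_i/(2\lambda_i)$. We begin with two standard estimates, one for the inner loop and one for the outer loop.

For fixed $i$, $x$ and $z$, consider the ascent method

$$\xi^1=z,\qquad \xi^{j+1}=\operatorname{proj}_{\Xi_i}\Big(\frac{j\xi^j+z+d(\xi^j)}{j+1}\Big),\qquad d(\xi)=\frac{\nabla_{\xi_i}f_i(x,\xi)}{2\lambda_i}.$$

We call $Z_i^\ell(x,z)=\xi^{2^\ell}$ the approximation of *level* $\ell$. One run with $2^\ell-1$ queries produces all levels up to $\ell$.

**Lemma 8.** For every $\ell\ge0$, we have $\|Z_i^\ell(x,z)-M_i(x,z)\|^2\le r_i^22^{-\ell}$. □

*Proof:* Let $\xi^*=M_i(x,z)$. Its optimality condition gives

$$\xi^*=\operatorname{proj}_{\Xi_i}\Big(\frac{j\xi^*+z+d(\xi^*)}{j+1}\Big)\qquad\text{for all }j\ge0.$$

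Since $\|d\|\le r_i/2$, the case $j=0$ shows that $\|\xi^1-\xi^*\|\le r_i/2$. Concavity gives $\langle d(\xi^j)-d(\xi^*),\xi^j-\xi^*\rangle\le0$. As the projection is nonexpansive,

$$(j+1)^2\|\xi^{j+1}-\xi^*\|^2\le j^2\|\xi^j-\xi^*\|^2+r_i^2.$$

Summing gives $\|\xi^j-\xi^*\|^2\le r_i^2/j$. ∎

The second estimate uses the weights of Lacoste-Julien et al. (2012).

**Lemma 9.** Let $x_1\in X$ and $x_{t+1}=\operatorname{proj}_X(x_t-\eta_tg_t)$, where $\eta_t=2/(\nu(t+1))$. Let $\mathbb E_t$ denote expectation given the history before iteration $t$. Suppose that $\|\mathbb E_tg_t-F(x_t)\|^2\le\mathcal B_t$ and $\mathbb E\|g_t\|^2\le\mathcal S_t$ for some numbers $\mathcal B_t,\mathcal S_t$. Then $D_1\le\nu^{-2}\sum_iU_i^2$, and

$$(t+1)D_{t+1}\le\frac1{\nu^2t}\sum_{k=1}^t\big(2k\mathcal B_k+4\mathcal S_k\big).$$

□

*Proof:* Lemma 5 and Proposition 6 give $\langle F(x),x-x^*\rangle\ge\nu\|x-x^*\|^2$ for $x\in X$. Together with $\|F\|^2\le\sum_iU_i^2$, this bounds $D_1$.

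Next, expand $\|x_t-\eta_tg_t-x^*\|^2$ and use $2\sqrt{\mathcal B_t}\,\|x_t-x^*\|\le\nu\|x_t-x^*\|^2+\mathcal B_t/\nu$. This gives

$$D_{t+1}\le(1-\eta_t\nu)D_t+\eta_t\mathcal B_t/\nu+\eta_t^2\mathcal S_t.$$

Multiplying by $t(t+1)$, we get

$$t(t+1)D_{t+1}\le(t-1)tD_t+\nu^{-2}(2t\mathcal B_t+4\mathcal S_t),$$

which telescopes. ∎

Algorithm 1 estimates $F$ by the randomized telescoping sum of Blanchet and Glynn (2015) and Asi et al. (2021). Our sum starts from a stored table, which is refreshed at times $2^p$, much like the snapshots of Johnson and Zhang (2013). Agent $i$ then needs at most $L_i$ levels, however long the run. Here

$$L_i=\max\{\lceil\log_2K_i\rceil,L_0\},\qquad
L_0=\min\Big\{L\in\{1,2,\dots\}:\ L2^{-L}\sum_j\kappa_j^2\le\frac{\nu^2}{256}\Big\}.$$

The number $L_0$ depends only on the constants of $\mathcal G$. If $K_i=\infty$, then $L_i=\infty$ and no table is stored.

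---

**Algorithm 1** Multilevel DRNE seeking with stored adversarial samples

**Input:** $x_1\in X$. Initially $Y_i(z)=z$ for every sample $z$ of agent $i$.

For $t=1,2,\dots$, let $p=\lfloor\log_2t\rfloor$. Each agent $i$ does the following.

1. Set $w=\min\{p,L_i\}$ and $\ell_0=p-w$.
2. If $t=2^p$ and $\ell_0>0$, set $Y_i(z)=Z_i^{\ell_0}(x_t,z)$ for all $K_i$ samples.
3. Draw $z\sim\hat{\mathbb P}_i$ and set $g_{i,t}=\nabla_{x_i}f_i(x_t,Y_i(z))$.
4. Independently, select at most one level. Level $\ell\in\{\ell_0+1,\dots,p\}$ has probability $2^{-\ell}/w$.
5. Write $y^{\ell_0}=Y_i(z)$, and $y^l=Z_i^l(x_t,z)$ for $l>\ell_0$. If level $\ell$ was selected, compute $y^{\ell-1}$ and $y^\ell$, and add to $g_{i,t}$ the vector
$$w2^\ell\big[\nabla_{x_i}f_i(x_t,y^\ell)-\nabla_{x_i}f_i(x_t,y^{\ell-1})\big].$$
6. Set $x_{i,t+1}=\operatorname{proj}_{X_i}\big(x_{i,t}-\frac2{\nu(t+1)}g_{i,t}\big)$.

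**Output:** the current iterate.

---

Agents observe the joint decision, but never exchange samples or tables.

**Theorem 10.** Let Assumptions 2 and 3 hold, and let $\mu>\theta$. In the first $T$ iterations of Algorithm 1, each agent makes at most $5T$ queries in expectation. For every $T\ge2$,

$$
\mathbb E\|x_T-x^*\|^2\le\frac1{(\mu-\theta)^2\,T}\sum_{i=1}^N\Big(16U_i^2+200\,\frac{a_i^2V_i^2}{\lambda_i^2}\min\{L_i,\log_2T\}^2\Big). \tag{7}
$$

□

*Proof:* We bound the cost, the bias and the second moment, and then apply Lemma 9.

*Cost.* Step 3 uses one query. Step 5 uses at most $\sum_\ell(2^{-\ell}/w)(2^\ell+1)\le2$ queries in expectation. A refresh at time $2^p$ uses at most $K_i2^{p-L_i}\le2^p$ queries, so all refreshes up to time $T$ use at most $2T$.

*Bias.* Averaged over the level, the corrections telescope. Hence $\mathbb E_tg_{i,t}=\mathbb E_z\nabla_{x_i}f_i(x_t,Z_i^p(x_t,z))$. This also holds for $t=1$, where $p=0$ and $Z_i^0=z$. By Lemma 8, Assumption 3a) and $2^{-p}\le2/t$, we may take

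$$\mathcal B_t=\frac2t\sum_ia_i^2r_i^2. \tag{8}$$

*Second moment.* We have

$$\mathbb E_t\|g_{i,t}\|^2\le2U_i^2+2a_i^2w\sum_{\ell=\ell_0+1}^p2^\ell\,\mathbb E_z\|y^\ell-y^{\ell-1}\|^2.$$

Lemma 8 gives $\|y^\ell-y^{\ell-1}\|\le(1+\sqrt2)r_i2^{-\ell/2}$, with one exception. If $\ell=\ell_0+1$ and $\ell_0>0$, then $y^{\ell-1}$ was computed at $x_{2^p}$. By Lemma 5, the bound then holds after adding $\frac{b_i}{2\lambda_i}\|x_t-x_{2^p}\|$. In that case $w=L_i$. Since $2(1+\sqrt2)^2\le12$,

$$\mathbb E_t\|g_{i,t}\|^2\le2U_i^2+24a_i^2r_i^2w^2+8\kappa_i^2L_i2^{-L_i}\,2^p\|x_t-x_{2^p}\|^2,$$

where the last term is zero if $L_i=\infty$.

Put
$$A=\sum_ia_i^2r_i^2\min\{L_i,\log_2T\}^2,\qquad \bar D=\max_{t\le T}tD_t.$$
The number $\bar D$ is finite because $X$ is compact. For $t\le T$,

$$2^p\,\mathbb E\|x_t-x_{2^p}\|^2\le2^{p+1}(D_t+D_{2^p})\le4\bar D.$$

The sequence $L2^{-L}$ is nonincreasing on the positive integers, so $\sum_i\kappa_i^2L_i2^{-L_i}\le\nu^2/256$. For $t\le T$ we may therefore take

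$$\mathcal S_t=2\sum_iU_i^2+24A+\nu^2\bar D/8. \tag{9}$$

*Conclusion.* Since $T\ge2$, (8) gives $2t\mathcal B_t\le4A$. Lemma 9 and (9) now yield

$$\bar D\le\nu^{-2}\Big(8\sum_iU_i^2+100A\Big)+\frac{\bar D}2.$$

Rearranging and using $TD_T\le\bar D$ proves (7). ∎

**Remark 11.** Lemma 9 also applies to the method of Wang et al. (2025), where agent $i$ computes its inner maximizer to within distance $\epsilon_i$. With the step sizes $\eta_t$, it gives

$$D_T\le\nu^{-2}\sum_i\big(4U_i^2/T+a_i^2\epsilon_i^2\big).$$

Suppose the inner problems are solved as in Lemma 8. To guarantee mean-square error $\delta$, the bound (1) then calls for $O(\delta^{-4})$ queries, and the refined bound for $O(\delta^{-2})$. With $K=\max_iK_i$, Theorem 10 needs $O(\delta^{-1}\log^2(2\min\{K,\delta^{-1}\}))$. □

### 3.3 Optimality of the Rate

**Theorem 12.** Let $\mu>\theta$ and $a_1,c_1>0$. For all integers $K,T\ge1$, there is a finite family of games in $\mathcal G$ with the following property. The games have $n=1$, $K_1=K$ and $K_i=1$ for $i>1$, and they differ only in $f_1$. If an algorithm makes at most $T$ queries in expectation on each game, then on one of them its output $\hat x$ satisfies

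$$\mathbb E\|\hat x-x^*\|^2\ge\frac{\log^2(2\min\{K,T\})}{C\,T}.$$

□

Running Algorithm 1 for $\lfloor T/(5N)\rfloor$ iterations gives the matching upper bound. So, over the games in $\mathcal G$ with at most $K$ samples per agent, the minimax error after $T$ expected queries is

$$\Theta\Big(\frac{\log^2(2\min\{K,T\})}{T}\Big).$$

The proof uses chains of affine functions that are revealed one at a time, an idea of Nemirovski and Yudin (1983). As in Woodworth and Srebro (2016), the chains are hidden by randomization. In addition, each of our chains encodes a number whose $\ell$-th binary digit costs $4^\ell$ queries. The equilibrium is proportional to the mean of these numbers.

*Proof:* Put $J=32T$ and

$$\mathcal L=\{\ell\in\{1,2,\dots\}:\ 8T/K\le4^\ell\le32T\}.$$

These are the integers in an interval of length at least $1+\log_4\min\{K,T\}$. Hence

$$|\mathcal L|\ge\tfrac13\log_2(2\min\{K,T\}). \tag{10}$$

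Let $\eta=1/(2J(J+1))$ and $\gamma=\eta/(J+12)$. The integer $d>J$ is chosen in Step 4.

*Step 1: the chains.* For each $k\le K$, take digits $B_{k\ell}\in\{0,1\}$, $\ell\in\mathcal L$, and an injection $\pi_k:\{1,\dots,J\}\to\{1,\dots,d\}$. These choices index the family. For $j\le J$, define

$$\tau_k=\sum_{\ell\in\mathcal L}2^{-\ell}B_{k\ell},\qquad
I_{kj}=\sum_{\ell\in\mathcal L,\ 4^\ell\le j}2^{-\ell}B_{k\ell}+\big[0,\,2^{-\lfloor\log_4j\rfloor}\big].$$

The intervals $I_{kj}\subset[0,1]$ decrease with $j$, contain $\tau_k$, and have squared length at most $4/j$.

For $y=(y_0,\dots,y_d)$ and $j\le J$, let

$$A_{kj}(y)=\max_{\tau\in I_{kj}}\Big(\frac{\tau^2}2-\tau y_0\Big)+\sum_{l<j}\frac{y_{\pi_k(l)}}l+6y_{\pi_k(j)}+\frac1j,$$

$$A_{k,J+1}(y)=\frac{\tau_k^2}2-\tau_ky_0+\sum_{l\le J}\frac{y_{\pi_k(l)}}l.$$

The maximum over $\tau$ is attained at an endpoint. So $A_{kj}$ is the larger of two affine functions, which we call the *pieces* of chain $k$ with index $j$. The affine function $A_{k,J+1}$ is the only piece with index $J+1$. Every piece has gradient norm below $7$, and absolute value at most $16$ on $\|y\|\le2$.

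We need two properties. First, let

$$y^k=-\nabla A_{k,J+1}=\tau_ke_0-\sum_{l\le J}e_{\pi_k(l)}/l.$$

Then $\|y^k\|<2$, and for $j\le J$,

$$
A_{kj}(y^k)-A_{k,J+1}(y^k)=\max_{\tau\in I_{kj}}\frac{(\tau-\tau_k)^2}2+\sum_{l=j}^J\frac1{l^2}-\frac5j\le\frac{2+2-5}j\le-\eta. \tag{11}
$$

Second, suppose that $j\le J$ and $|y_{\pi_k(l)}|\le\gamma$ for all $l\ge j$. Because the intervals are nested and contain $\tau_k$,

$$
A_{kj}(y)-A_{kj'}(y)\ge\frac1{J(J+1)}-(J+12)\gamma=\eta\qquad\text{for all }j<j'\le J+1. \tag{12}
$$

*Step 2: one convex function.* For a finite list $u$ of real numbers, let

$$\operatorname{smax}(u)=\max_q\Big\{\langle q,u\rangle-\frac\eta2\|q\|^2\Big\},$$

where $q$ ranges over the probability simplex. This function is convex, nondecreasing in each entry, and continuously differentiable. Its gradient is the maximizing $q$.

The maximizer has the form $q_l=(u_l-h)_+/\eta$ for some $h$, and $q_l\le1$ forces $h\ge\max u-\eta$. Thus entries at least $\eta$ below the maximum have weight zero. Deleting them changes neither the value nor the other weights.

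Let $\xi=(w,y)\in\mathbb R^K\times\mathbb R^{d+1}$ and $\Xi_1=\{\|w\|\le30,\ \|y\|\le2\}$. Define $g(\xi)$ as the smax of the entry $\|w\|^2$ together with the entries

$$20w_k-83+A(y)=\|w\|^2-\|w-10e_k\|^2+17+A(y),$$

one for each $k$ and each piece $A$ of chain $k$. Then $g$ is convex and continuously differentiable, and $\|\nabla g\|\le60$ on $\Xi_1$.

The balls $\|w-10e_k\|<7$ are disjoint. At a point of $\Xi_1$ with $w$ outside the $k$-th ball, all entries of chain $k$ are at most $\|w\|^2-16$ and can be deleted.

At $\xi^k=(10e_k,y^k)$, the last entry of chain $k$ is at least $\|w\|^2+1$. By (11), it is the only entry with positive weight. Therefore

$$\xi^k+\nabla g(\xi^k)=(10e_k,y^k)+(20e_k,-y^k)=(30e_k,0)=:z^k. \tag{13}$$

*Step 3: the game.* Give agent 1 the samples $z^1,\dots,z^K$. Let $\Xi_i=\{0\}$ for $i>1$. Put $\alpha=\min\{a_1,c_1/\sqrt2\}$ and $X_i=[-\alpha/\mu,\alpha/\mu]$, and define

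$$f_1=\frac\mu2x_1^2+\mu x_1x_2+\alpha(x_1-x_2)y_0-2\lambda_1g(\xi),\qquad
f_2=\frac\mu2x_2^2-\mu x_1x_2,\qquad f_i=\frac\mu2x_i^2\quad(i>2).$$

Assumption 3 holds, and the gradient bounds do not depend on $K$, $T$ or $d$. A fixed rescaling therefore puts the game in $\mathcal G$. It changes squared errors only by a constant factor, so we work with the unscaled game.

Whenever $x_1=x_2$, (13) shows that $M_1(x,z^k)=\xi^k$. Let $\bar\tau=K^{-1}\sum_k\tau_k$. Then $F$ vanishes at

$$x_1^*=x_2^*=-\frac{\alpha\bar\tau}{2\mu},\qquad x_i^*=0\quad(i>2),$$

and this point is the unique DRNE. The algorithm thus yields an estimate $\hat\tau\in[0,1]$ with $|\hat\tau-\bar\tau|\le C\|\hat x-x^*\|$.

We choose the game at random. The injections are independent and uniform. Independently of them, draw $p_\ell$, $\ell\in\mathcal L$, independently and uniformly from $[0,1]$. Given these, the digits $B_{k\ell}$ are independent Bernoulli$(p_\ell)$ variables. By (10), it suffices to prove

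$$\mathbb E(\hat\tau-\bar\tau)^2\ge\frac{|\mathcal L|^2}{4000\,T}. \tag{14}$$

*Step 4: what the queries reveal.* Stop the algorithm, with estimate $0$, if it asks for more than $T'=10^4T^2$ queries. By Markov's inequality, this happens with probability at most $T/T'$.

Call a query to $f_1$ a *visit to $k$* if $\|w-10e_k\|<7$. We define a restricted oracle, which computes $g$ from a shortened list. At the $j$-th visit to $k$, it keeps only $\|w\|^2$ and the entries of chain $k$ with index at most $j$. At a query that is not a visit, it keeps only $\|w\|^2$.

By Step 2 and (12), the restricted answer can be wrong only at a $j$-th visit to $k$ for which $j\le J$ and $|y_{\pi_k(l)}|>\gamma$ for some $l\ge j$. In a run with the restricted oracle, none of these $\pi_k(l)$ has been used before that visit. Given the algorithm's random seed, the digits and the indices used so far, each of them is uniform on at least $d-J$ values. At most $4/\gamma^2$ coordinates of $y$ exceed $\gamma$ in absolute value.

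So the stopped runs with the two oracles differ with probability at most

$$\frac{4JT'}{\gamma^2(d-J)}.$$

Choose $d$ so that this is at most $T/T'$. The restricted run then makes at most $T+T'(T/T')=2T$ queries in expectation. Its mean-square error exceeds that of the original algorithm by at most $2T/T'$.

*Step 5: the error of the restricted run.* Say that $B_{k\ell}$ is *disclosed* at the $4^\ell$-th visit to $k$. The restricted answers depend on the digits only through those already disclosed. This includes the piece with index $J+1$, since $4^\ell\le J$ for all $\ell\in\mathcal L$.

Let $n_\ell$ be the final number of disclosed digits of level $\ell$. Each required $4^\ell$ visits to its chain, and $\sum_{\ell\ge1:\,4^\ell\le j}4^\ell\le4j/3$. Hence

$$
\mathbb En_\ell\le\frac{2T}{4^\ell}\le\frac K4,\qquad
\sum_{\ell\in\mathcal L}4^\ell\,\mathbb E(n_\ell+3)\le\frac83T+128T\le131\,T. \tag{15}
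$$

Let $\mathcal H$ consist of the seed, all the injections, and the record of disclosed digits. It determines the estimate. The position of each disclosed digit is determined by the seed, the injections and the earlier disclosures. The likelihood is therefore $\prod_\ell p_\ell^{o_\ell}(1-p_\ell)^{n_\ell-o_\ell}$, where $o_\ell$ counts the disclosed ones of level $\ell$.

Given $\mathcal H$, the $p_\ell$ are thus independent Beta$(o_\ell+1,\,n_\ell-o_\ell+1)$ variables. Their variances are $\hat p_\ell(1-\hat p_\ell)/(n_\ell+3)$, where $\hat p_\ell=\mathbb E[p_\ell\mid\mathcal H]$. Given also $p$, each undisclosed digit of level $\ell$ has mean $p_\ell$. Consequently,

$$
\operatorname{Var}(\bar\tau\mid\mathcal H)\ge\operatorname{Var}\big(\mathbb E[\bar\tau\mid\mathcal H,p]\,\big|\,\mathcal H\big)=\sum_{\ell\in\mathcal L}\frac{v_\ell^2}{4^\ell(n_\ell+3)},
\qquad v_\ell=\Big(1-\frac{n_\ell}K\Big)\sqrt{\hat p_\ell(1-\hat p_\ell)}.
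$$

The function $\sqrt{p(1-p)}$ is concave, is at most $1/2$, and has integral $\pi/8$ over $[0,1]$. Jensen's inequality and (15) give $\mathbb Ev_\ell\ge\pi/8-1/8>1/4$. By the Cauchy–Schwarz inequality and (15),

$$\mathbb E\operatorname{Var}(\bar\tau\mid\mathcal H)\ge\frac{\big(\sum_\ell\mathbb Ev_\ell\big)^2}{\sum_\ell4^\ell\,\mathbb E(n_\ell+3)}\ge\frac{|\mathcal L|^2}{2096\,T}.$$

This bounds the error of the restricted run from below. Subtracting $2T/T'=1/(5000T)$ gives (14). ∎

### 3.4 Intractability Beyond the Threshold

A loss of monotonicity does not by itself rule out efficient algorithms. We now show that it does for the class $\mathcal G$, however small $\theta-\mu>0$ is. We use the following theorem of Babichenko (2016), which extends the deterministic bound of Hirsch et al. (1989).

> There are absolute constants $\Lambda,\varepsilon_0>0$ with the following property. Suppose that, for every map $\Phi:[0,1]^n\to[0,1]^n$ that is $\Lambda$-Lipschitz in $\|\cdot\|_\infty$, a randomized algorithm finds, with probability at least $2/3$, a point $u$ with $\|u-\Phi(u)\|_\infty\le\varepsilon_0$. Then it evaluates $\Phi$ at $2^{\Omega(n)}$ points in the worst case.

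**Theorem 13.** Let $\mu<\theta$. There is a constant $C$ with the following property. Suppose an algorithm finds an $n^{-8}/C$-DRNE with probability at least $2/3$ in every game of $\mathcal G$ with $m=n$ and $K_i=1$. Then it makes $2^{\Omega(n)}$ queries in the worst case. The same holds for finding a point within distance $n^{-8}/C$ of a DRNE. □

*Proof:* We first replace $\Phi$ by a smooth map, and then plant this map in the game of Proposition 7.

*Smoothing.* Extend $\Phi$ to $\mathbb R^n$ by clipping its argument to the cube, and put $h=\varepsilon_0/(2\Lambda)$. Choose a smooth $1$-periodic function $\chi:\mathbb R\to[0,1]$ with $|\chi'|=O(n)$. We require $\chi=0$ within distance $1/(4n+4)$ of the integers, and $\chi=1$ at distance at least $1/(2n+2)$ from them. For $k=0,\dots,n$, let

$$\varphi_k(u)=\prod_{l=1}^n\chi\Big(\frac{u_l}h-\frac k{n+1}\Big).$$

Let $P_k(u)$ round each coordinate of $u$ down to the grid $h(\mathbb Z+k/(n+1))$.

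Each coordinate gives a factor below $1$ for at most one $k$. So at every $u$, some $\varphi_k(u)$ equals $1$. Also, $\varphi_k$ vanishes near the discontinuities of $P_k$. Therefore

$$\Psi(u)=\frac{\sum_k\varphi_k(u)\,\Phi(P_k(u))}{\sum_k\varphi_k(u)}$$

is smooth, takes values in the cube, and satisfies $\|\Psi-\Phi\|_\infty\le\varepsilon_0/2$. Since $\sum_k\|\nabla\varphi_k\|_1=O(n^3)$, its Lipschitz constant in $\|\cdot\|_\infty$ is $\Lambda_n=O(n^3)$. Its value and Jacobian at a point are determined by $n+1$ evaluations of $\Phi$.

*The game.* Take the game of Proposition 7, and let $\mathcal I=\{i:s_i>0\}$. For $i\in\mathcal I$, write $u_i=x_i/s_i\in[0,1]^n$ and fix some $i'\in\mathcal I\setminus\{i\}$. Add to $f_i$ the term

$$\gamma\Big(\frac12\|x_i\|^2-s_i\langle x_i,\Psi(u_{i'})\rangle\Big).$$

The resulting change in $G$ does not depend on $\xi$, and it is $O(\gamma n^{7/2})$-Lipschitz in the Euclidean norm. Choose $\gamma=n^{-7/2}/C$ so that this Lipschitz constant is at most $\theta-\mu$, and so that $\gamma\Lambda_n\le\sigma/2$. Then Assumption 3 holds with modulus $\mu$. With $\bar u=\sum_{j\in\mathcal I}s_j^2u_j$, we have

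$$F_i(x)/s_i=\sigma(u_i-\bar u)+\gamma\big(u_i-\Psi(u_{i'})\big),\qquad i\in\mathcal I. \tag{16}$$

*Decoding.* By (16), $H_i$ is quadratic in $x_i$, with Hessian $(\sigma(1-s_i^2)+\gamma)I$. At its unconstrained minimizer, $u_i$ is a convex combination of $\Psi(u_{i'})$ and the $u_j$ with $j\ne i$. This minimizer is therefore feasible. It follows that every $\varepsilon$-DRNE satisfies

$$\|F_i(x)/s_i\|_\infty\le\varrho:=\frac{\sqrt{2(\sigma+\gamma)\varepsilon}}{\min_{j\in\mathcal I}s_j}.$$

Let $\Delta=\max_{i,j\in\mathcal I}\|u_i-u_j\|_\infty$. Subtracting two instances of (16) gives $(\sigma+\gamma)\Delta\le2\varrho+\gamma\Lambda_n\Delta$, so $\Delta\le4\varrho/\sigma$. Using (16) once more,

$$\gamma\|u_i-\Psi(u_i)\|_\infty\le\varrho+\sigma\Delta+\gamma\Lambda_n\Delta\le7\varrho.$$

For $\varepsilon=n^{-7}/C$ with $C$ large enough, this gives $\|u_i-\Phi(u_i)\|_\infty\le\varepsilon_0$.

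The full gradients of the costs have norm $O(\sqrt n)$. Rescaling by $\rho=1/(C\sqrt n)$ puts the game in $\mathcal G$ and turns the accuracy into $n^{-8}/C$. Each query to the game costs at most $n+1$ evaluations of $\Phi$, so the first claim follows from the cited theorem.

Finally, the rescaled $H_i$ are $C$-Lipschitz on $X$. A point within distance $\delta$ of a DRNE is therefore a $C\delta$-DRNE, which gives the second claim. ∎

## 4. Illustrative Examples

### 4.1 A Nash–Cournot Game

Consider $N$ firms with costs

$$f_i(x,\xi_i)=\Big(\sum_jx_j-\bar p+q_i+\xi_i\Big)x_i,$$

where $\bar p$ is the price intercept and $q_i+\xi_i$ is an uncertain unit cost. This is the test problem of Wang et al. (2025), with revenue entering the cost with the usual negative sign. Here $\mu=a_i=b_i=1$ and $c_i=0$.

For $N=5$, the condition in (1) requires $1/\lambda_i<2/\sqrt5\approx0.89$ for every firm. Seven of the nine penalty profiles tabulated in that paper violate this requirement. In contrast, (4) gives $\theta=0$. Theorem 10 therefore applies to all positive penalties and to any number of firms.

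### 4.2 Identical Agents

Let $a_i=b_i=c_i=b>0$ and $\lambda_i=\lambda$. Write $(\alpha,\beta)=b(\sin\phi,\cos\phi)$ in (4). Then

$$\omega_i(r)=\frac{b^2r}{4\lambda}\max_{0\le\phi\le\pi/2}\Big(\sqrt{1-r^2}\,\sin2\phi+r\cos2\phi-r\Big)=\frac{b^2(r-r^2)}{4\lambda}.$$

Hence $\theta=b^2(\sqrt N-1)/(4\lambda)$. The table lists the value that $\lambda\mu/b^2$ must exceed.

| $N$ | Condition (1): $\sqrt N/2$ | Exact: $(\sqrt N-1)/4$ |
|---|---|---|
| 2 | 0.707 | 0.104 |
| 5 | 1.118 | 0.309 |
| 100 | 5.000 | 2.250 |

By Theorem 13, no method with polynomial query complexity can lower the last column. In particular, the growth with $\sqrt N$ is unavoidable for this class.

## 5. Conclusion

For Wasserstein-penalized games with heterogeneous data, the number $\theta$ in (4) separates two regimes. If $\mu>\theta$, the equilibrium is unique, and the optimal mean-square error after $T$ expected queries has order $\log^2(2\min\{K,T\})/T$. Agents attain this rate at the last iterate while keeping their data private. If $\mu<\theta$, approximating an equilibrium takes exponentially many queries in the worst case. At $\mu=\theta$ the game is monotone, but uniqueness can fail, and we claim no rate.

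The rate is sharp in $K$ and $T$ for guarantees that do not depend on the dimension. We do not claim that (7) is optimal in the remaining constants. Low-dimensional uncertainty or additional smoothness may allow faster methods. Finding the corresponding threshold for games with shared constraints is a natural next problem.
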